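# Optimal Multi-Forking of Shifted Exponential Tasks: Exact Schedules for Latency Quantiles and for the Mean Latency of Large Jobs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $K$ parallel tasks is replicated on at most $N$ servers according to a common schedule fixed in advance. Execution times are i.i.d. shifted exponential. We minimize a weighted sum of job latency and mean server utilization cost over all such schedules, with integer server counts, any number of forks, and any spacing between forks. The minimum is given exactly by a shortest path on $N$ nodes. This holds for all $K$ and $N$ when latency is a quantile of the completion time, and for $K$ above an explicit threshold when latency is the mean. For the mean and any $K\ge2$, the resulting schedule is at least as good as every schedule with launches at least one shift apart, and is within a factor $1+O(1/\log K)$ of optimal, uniformly in the other parameters.

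## I. Introduction

A parallel job ends only when its slowest task ends, so a few straggling servers can hold up a large computation. Starting extra replicas of an unfinished task, called forking, shortens this wait but consumes server time. A scheduler has to decide how often to fork, at which instants, and onto how many servers.

Badita, Parag and Aggarwal [1] studied this question for shifted exponential execution times with shift $c$. Their main theorem gives the mean completion time and mean utilization cost of a prescribed schedule whose launch instants are at least $c$ apart. For a single fork at a given instant, they also found the cost-minimizing initial fraction of servers, treated as a real number. For several forks, they posed a mixed-integer program and rounded a numerical solution of its relaxation. They left the optimal instants and server counts as an open problem.

We remove the spacing assumption and optimize over all schedules. The difficulty is that servers started less than $c$ apart interact, so the objective does not split into one term per fork. Under the conditions stated below, we prove that an optimal schedule confines these interactions to small groups. Each group is one batch, possibly preceded by a single early server. The objective then splits over the groups, and the problem becomes a shortest path computation.

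### A. Related Work

The closest work is [1], from which we take the model and the weighted objective. Wang, Joshi and Wornell [2] considered general launch times for execution times with finite support. They reduced the single-task problem to a finite search and proposed heuristics for many tasks.

Single-fork policies are analyzed in [3] as the number of tasks grows, in [4] for a fixed forking delay, and in [5] for coded subtasks. The authors of [6] optimize the number of extra attempts under a deadline for Pareto execution times. Launch times of independent searchers for one target are studied in [7]. We know of no earlier exact solution of the multi-fork problem of [1].

One test vector in our proof is borrowed from spectral graph theory. It is the star vector associated with the Grone–Merris lower bound on the largest Laplacian eigenvalue [8].

### B. Main contributions

All results concern i.i.d. shifted exponential execution times and schedules fixed in advance.

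1. For any quantile of the completion time, and all $K$ and $N$, we find an optimal schedule (Theorem 1). We also give a necessary and sufficient condition for such a schedule to fork exactly once.
2. For the mean completion time, we find an optimal schedule whenever $K$ satisfies the explicit condition (9). For every $K\ge2$, our schedule is at least as good as all those covered by the main theorem of [1], and has a uniform approximation guarantee (Theorem 2).
3. We show by example that the spacing assumption of [1] can exclude every optimal schedule.

### C. Organization

Section II states the model. Section III evaluates arbitrary schedules and builds the shortest path problem. Section IV proves optimality, Section V gives the example, and Section VI concludes. The appendices prove the structure of optimal schedules.

## II. System Model

A job has $K$ tasks, each with its own pool of $N\ge2$ servers. A *schedule* is a vector $\mathbf s=(s_1,\dots,s_n)$ with $n\le N$ and $0=s_1\le\dots\le s_n$. Every task that is unfinished at time $s_j$ starts its $j$th server then. The servers with $s_j=0$ form the *initial batch*, and a positive launch time is a *fork*.

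The execution times $T_j$ are independent across servers and tasks. Each equals a shift $c>0$ plus an exponential variable of rate $\mu$. A task ends at $S_1=\min_j(s_j+T_j)$, when all its replicas are cancelled, and it costs $\lambda\sum_j(S_1-s_j)_+$ with $\lambda>0$. Let $S$ be the largest completion time of the $K$ tasks, and let $W$ be their average cost. Fix a weight $\beta>0$.

**Problem 1.** Minimize $A(\mathbf s)=\mathbb E S+\beta\,\mathbb E W$ over all schedules.

**Problem 2.** Given $\alpha\in(0,1)$, minimize $A_\alpha(\mathbf s)=S^{(\alpha)}+\beta\,\mathbb E W$, where $S^{(\alpha)}$ is the $\alpha$-quantile of $S$.

We measure time in units of $1/\mu$. Thus $\mu=1$ from now on, and $c$ stands for $\mu c$. We write $b=\beta\lambda$, $H_K=\sum_{l=1}^K1/l$, and $x\vee x'=\max(x,x')$.

## III. Analysis

### A. Single Task

For a schedule $\mathbf s$, define
$$N(t)=|\{j:s_j\le t\}|,\qquad \tau(t)=\sum_j(t-s_j)_+,\qquad F(t)=e^{-\tau(t)},\qquad G(t)=F(t-c).$$
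We call $y_j=\tau(s_j)$ the *level* of server $j$. The levels determine the schedule, since $s_{j+1}-s_j=(y_{j+1}-y_j)/j$.

**Lemma 1.** For every schedule, $P\{S_1>t\}=G(t)$ and $\mathbb E W=\lambda(1+\sum_jI_j)$, where
$$I_j=\int_{s_j-c}^{s_j}F(t)\,dt=(c-s_j)_++\sum_{i<j}\frac{F(s_i\vee(s_j-c))-F(s_{i+1}\vee(s_j-c))}{i}.$$

*Proof.* Independence gives the tail of $S_1$. Hence
$$\frac{\mathbb E W}{\lambda}=\sum_j\int_{s_j-c}^\infty F(t)\,dt=\sum_jI_j+\int_0^\infty N(t)F(t)\,dt.$$
The last integral is $1$ because $F'(t)=-N(t)F(t)$. The same identity evaluates $I_j$ on each interval $[s_i,s_{i+1}]$. ∎

### B. Parallel Tasks

Define
$$\Phi_K(y)=\sum_{l=1}^K\frac{(1-e^{-y})^l}{l},\qquad \psi_K(y)=e^y\Phi_K'(y)=\sum_{l=0}^{K-1}(1-e^{-y})^l.$$
Then $\Phi_K'(y)=1-(1-e^{-y})^K$. For $K\ge2$, the function $\psi_K$ increases strictly from $1$ towards $K$. We also allow $K=\infty$ in these definitions, so that $\Phi_\infty(y)=y$ and $\psi_\infty(y)=e^y$.

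**Lemma 2.** For every schedule, $S$ has the law of $c+\tau^{-1}(Z)$, where $Z$ is the maximum of $K$ independent unit exponentials. Moreover,
$$\mathbb E S=c+\frac{H_K}n+\sum_{j=2}^n\frac{\Phi_K(y_j)}{j(j-1)},\tag{1}$$
$$\tau^{-1}(\ell)=\min_{1\le i\le n}\Big\{\frac\ell i+\sum_{j=2}^i\frac{y_j}{j(j-1)}\Big\},\qquad \ell>0.\tag{2}$$

*Proof.* The first claim follows from $P\{S\le t\}=(1-e^{-\tau(t-c)})^K$. Setting $y_{n+1}=\infty$, we get
$$\mathbb E S-c=\int_0^\infty\Phi_K'(\tau(t))\,dt=\sum_{j=1}^n\frac{\Phi_K(y_{j+1})-\Phi_K(y_j)}j,$$
which rearranges to (1).

For $t\ge0$ we have $\tau(t)=\max_i\sum_{j\le i}(t-s_j)$. Therefore $\tau^{-1}(\ell)=\min_i(\ell/i+\bar s_i)$, where $\bar s_i$ is the average of $s_1,\dots,s_i$. Finally, $\bar s_j-\bar s_{j-1}=y_j/(j(j-1))$. ∎

Equation (1) is the completion time formula of [1], which needs no spacing assumption. Put
$$J_K(\mathbf s)=\sum_{j=2}^n\frac{\Phi_K(y_j)}{j(j-1)}+b\sum_{j=1}^nI_j.$$
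For finite $K$, Lemmas 1 and 2 give
$$A(\mathbf s)=c+b+H_K/n+J_K(\mathbf s).\tag{3}$$

### C. Staged Schedules

Throughout this subsection, $2\le K\le\infty$. For integers $1\le u<q\le N$, write $p=u+1$ and $k=q-p$.

A *stage* from $u$ to $q$ starts server $p$ at some level $y$, and starts the other $k$ servers together after a *lead* $d\in[0,c]$. Their level is $z=y+pd$. We take $d=0$ if $k=0$.

A schedule is *staged* if its initial batch is followed by stages, each beginning at least $c$ after all earlier launches. The schedules in the main theorem of [1] are staged with all leads zero.

Define the cost of a stage by
$$Q_{u,q}(y,d)=\frac{\Phi_K(y)}{up}+\frac{k\,\Phi_K(y+pd)}{pq}+be^{-y}C_{u,q}(d),$$
$$C_{u,q}(d)=\frac{e^{uc}-1}u+k\Big(\frac{e^{u(c-d)}-1}u+\frac{1-e^{-pd}}p\Big).$$

**Lemma 3.** If an initial batch of $n_0$ servers is followed by consecutive stages, then $J_K\le bcn_0+\sum Q_{u,q}(y,d)$, summed over the stages. Equality holds if the schedule is staged.

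*Proof.* Initial servers have $y_j=0$ and $I_j=c$. The terms involving $\Phi_K$ agree by telescoping.

If a stage begins at time $x$, then $F(t)\le e^{-y+u(x-t)}$ on $[x-c,x]$. Equality holds when the first $u$ servers have started by $x-c$. Also, $F(t)=e^{-y-p(t-x)}$ on $[x,x+d]$. Integrating these expressions gives $e^{-y}C_{u,q}(d)$. ∎

Give the edge $(u,q)$ the weight $w_K(u,q)=\inf Q_{u,q}(y,d)$, over $y\ge0$ and admissible leads $d$. A path $N_0<\dots<N_m$ has length $bcN_0+\sum_iw_K(N_{i-1},N_i)$. The least length of a path ending at $n$ satisfies
$$D_K(n)=\min\Big\{bcn,\ \min_{u<n}\big[D_K(u)+w_K(u,n)\big]\Big\}.\tag{4}$$
Computing all these values takes $O(N^2)$ minimizations in at most two variables.

The edges are optimized separately, so we must check that their levels occur in the right order. Let
$$R(n)=\max\{1,\ bn(e^{nc}-1)\}.$$

**Lemma 4.** Every minimizer $(y,d)$ of $Q_{u,q}$ satisfies $\psi_K(y)\ge R(u)$ and $\psi_K(z)\le R(q)$.

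*Proof.* Suppose $d>0$. In the coordinates $(y,z)$,
$$up\,e^y\,\partial_yQ=\psi_K(y)-b\big[p(e^{uc}-1)+k(e^{u(c-d)}-1)\big],$$
$$pq\,e^z\,\partial_zQ=k\big[\psi_K(z)-bq(e^{uc+d}-1)\big].$$
Increasing $y$ and decreasing $z$ are both feasible, so $\partial_yQ\ge0\ge\partial_zQ$. Together with $\psi_K\ge1$, this gives both bounds.

Suppose $d=0$. Then
$$\frac{d}{dy}Q_{u,q}(y,0)=\Big(\frac1u-\frac1q\Big)e^{-y}\big[\psi_K(y)-bq(e^{uc}-1)\big].\tag{5}$$
Hence $\psi_K(y)=\max\{1,bq(e^{uc}-1)\}$, which lies between $R(u)$ and $R(q)$. ∎

Consider a path whose edge weights are all attained. By Lemma 4, the minimizing levels are nondecreasing along the path. They therefore define a schedule, which we call its *path schedule*. By Lemma 3,
$$J_K(\text{path schedule})\le\text{length of the path}.\tag{6}$$
In the other direction, Lemma 3 gives
$$J_K(\mathbf s)\ge D_K(n)\quad\text{for every staged $n$-server schedule }\mathbf s.\tag{7}$$
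For finite $K$, set
$$\Gamma=c+b+\min_{n\le N}\{H_K/n+D_K(n)\}.\tag{8}$$

**Lemma 5.** The weight $w_K(u,q)$ is attained if $R(q)<K$. For finite $K$, a path that achieves (8) with the fewest edges has all its weights attained.

*Proof.* For $K=\infty$, the stage cost tends to infinity with $y$, so its infimum is attained. For finite $K$, it tends to $(1/u-1/q)H_K$, uniformly in $d$. An unattained weight must equal this limit. If $R(q)<K$, then (5) is eventually positive, so the cost takes values below the limit and the weight is attained.

Suppose the chosen path has an unattained edge $(u,q)$. Then $R(q)\ge K>\psi_K$, so Lemma 4 shows that no later edge is attained. These weights and the terminal term $H_K/n$ telescope to $H_K/u$. Ending the path at $u$ gives the same value with fewer edges, a contradiction. ∎

We denote the path schedule from the second part of Lemma 5 by $\mathbf s^*$.

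## IV. Optimal Multiple Forking

For the mean completion time, we use the condition
$$K\ \ge\ 2+2R(N)\max\{1,\ \ln(K^2N^2/b)\}.\tag{9}$$
For fixed $N$, $b$ and $c$, it holds for all sufficiently large $K$. For example, [1] uses shift $8$, rate $0.01$, $N=12$ and $\lambda=1$. With these values and $\beta=1/5$, condition (9) holds for every $K\ge130$.

Let $\kappa(y)=K(1-e^{-y})^{K-1}/b$ for finite $K$, and $\kappa=0$ for $K=\infty$.

**Lemma 6.** Suppose $K=\infty$ or (9) holds. For each $n\le N$, the function $J_K$ has a minimizer among $n$-server schedules. Every minimizer satisfies $0\le\kappa'\le N^{-2}$ on $[0,y_n]$.

*Proof.* Put $R=R(N)$ and $y^*=\ln(2R)$. Since $K\ge2R$, we have $\psi_K(y^*)\ge2R(1-1/e)>R$.

Suppose the last fork, at time $t$, raises the server count from $u$ to $n$. Moving this whole batch gives
$$\frac{dJ_K}{dt}=\frac{n-u}n\,e^{-y_n}\Big[\psi_K(y_n)-bn\big(e^{\tau(t)-\tau(t-c)}-1\big)\Big],$$
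which is positive when $y_n\ge y^*$. If $y_n>y^*$, we can therefore strictly improve the schedule by moving this batch earlier, merging it with each fork it meets, until its level is $y^*$.

The set $\{y_n\le y^*\}$ is compact, so minimizers exist and all lie in it. For finite $K$ and $y\le y^*$, condition (9) gives $\kappa'(y)\le K^2e^{-(K-2)/(2R)}/b\le N^{-2}$. ∎

The next result is the main step.

**Proposition 1.** Suppose $K=\infty$ or (9) holds, and let $n\le N$. Every minimizer of $J_K$ among $n$-server schedules is staged, with all leads less than $c$. The minimum equals $D_K(n)$.

*Proof.* Appendix B proves the first claim, using the optimality conditions of Appendix A. The minimum is then at least $D_K(n)$ by (7). Since $R(N)<K$, all weights are attained, and (6) gives the reverse inequality. ∎

**Theorem 1.** Let $K\ge1$, $N\ge2$, $\alpha\in(0,1)$, and $\ell=-\ln(1-\alpha^{1/K})$. The minimum in Problem 2 is
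$$\Psi(\ell)=c+b+\min_{n\le N}\{\ell/n+D_\infty(n)\},$$
and the corresponding path schedule attains it. Every optimal schedule is staged, with the following parameters for a stage from $u$ to $q$.

1. The lead is zero if $q\le\max\{u+1,ue^{uc}\}$. Otherwise it is the unique root $d\in(0,c)$ of
$$(u+1)e^{uc}(1-e^{-ud})=q\,(1-e^{-(u+1)d}).\tag{10}$$
2. The level is $y=\ln\dfrac{b\,uq\,C_{u,q}(d)}{q-u}$.

*Proof.* By Lemma 2, $S^{(\alpha)}=c+\tau^{-1}(\ell)$. Let $i$ attain the minimum in (2). Each $I_j$ is positive and depends only on $s_1,\dots,s_j$. Hence
$$\ell/i+J_\infty(s_1,\dots,s_i)\ \le\ A_\alpha(\mathbf s)-c-b\ \le\ \ell/n+J_\infty(\mathbf s),$$
and the first inequality is strict if $i<n$.

Proposition 1 and (6), applied to $J_\infty$, now give the minimum and show that the path schedule attains it. They also show that any optimal schedule minimizes $J_\infty$ for its own number of servers, so it is staged. Appendix C derives the two formulas for every such minimizer. ∎

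To run (4) for Problem 2, it suffices to evaluate each edge at these parameters and to discard edges for which they are not admissible. This lowers no weight and preserves the weights used by an optimal schedule. Each edge then requires at most one scalar root.

**Corollary 1.** Suppose an optimal schedule for Problem 2 has $n_0$ initial servers and $n>n_0$ servers in all. It has exactly one fork if and only if $n\le\max\{n_0+1,\ n_0e^{n_0c}\}$.

*Proof.* See Appendix C. ∎

We now return to the objective of [1].

**Theorem 2.** Let $K\ge2$ and $N\ge2$. The following hold for Problem 1.

1. If (9) holds, then the minimum over all schedules equals $\Gamma$ and is attained by $\mathbf s^*$. Every optimal schedule is staged.
2. Whether or not (9) holds, $A(\mathbf s^*)\le\Gamma\le A(\mathbf s)$ for every staged $\mathbf s$. This includes every schedule whose distinct launch times are at least $c$ apart.
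3. Whether or not (9) holds, every schedule satisfies $A(\mathbf s)\ge(1-0.65/H_K)\,A(\mathbf s^*)$.

*Proof.* Part 2 follows from (3), (6), (7) and Lemma 5. Part 1 then follows from (3) and Proposition 1.

For part 3, Theorem 1 gives $c+\tau^{-1}(\ell)+\beta\,\mathbb E W\ge\Psi(\ell)$ for every $\ell>0$. Averaging over $\ell=Z$ yields $A(\mathbf s)\ge\mathbb E\Psi(Z)$. The function $\Psi$ is positive, increasing and concave, so
$$\Psi(Z)\ge\Psi(H_K)\min\{1,Z/H_K\}.$$
The variable $Z$ has mean $H_K$ and variance $\sum_{l\le K}l^{-2}<\pi^2/6$. Therefore
$$\mathbb E(H_K-Z)_+=\tfrac12\mathbb E|Z-H_K|\le\frac{\pi}{2\sqrt6}<0.65.$$
Finally, $\Phi_K\le\Phi_\infty$ implies $\Psi(H_K)\ge\Gamma\ge A(\mathbf s^*)$. ∎

## V. Numerical Example

Take $N=3$ and $c=\ln(5/2)$, and minimize $J_\infty$ with three servers. Starting with two or more servers gives $J_\infty\ge2bc$. Starting with one can give $bc+O(\ln b)$. Fix $b$ large enough that one initial server is optimal.

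By the formulas of Theorem 1, two separate stages would have levels $\ln(3b)$ and $\ln(63b/4)$. Their distance in time would be $\frac12\ln(21/4)<c$, which is impossible in a staged schedule.

The minimizer therefore has one stage from $1$ to $3$. Equation (10) reads $5(1-e^{-d})=3(1-e^{-2d})$, so $d=\ln(3/2)$. The unique minimizer is
$$\mathbf s=\big(0,\ \ln(11b/3),\ \ln(11b/2)\big).$$
Its two forks are less than $c$ apart. For large $\ell$, using all three servers is optimal, so this is the unique solution of Problem 2.

In Problem 1, using all three servers is optimal for large $K$. Also, $J_K\to J_\infty$ uniformly on the compact set in Lemma 6, so optimal schedules converge to the one above. For large $K$, none of them satisfies the spacing assumption of [1].

## VI. Conclusions and Future Work

For shifted exponential execution times, a shortest path determines the optimal number of forks, their instants and their integer sizes. This is exact for every latency quantile, and for the mean latency under (9).

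The threshold in (9) grows exponentially with $cN$. Below it, we prove only parts 2 and 3 of Theorem 2, and the exact optimum for the mean remains open. Other execution time distributions, and policies that react to the progress of other tasks, are not covered.

## Appendix A: Optimality Conditions

Let $\mathbf s$ minimize $J_K$ among $n$-server schedules, and suppose it has a first fork $t_1$. Write $\kappa_x=\kappa(\tau(x))$ and $\kappa'_x=\kappa'(\tau(x))$. Set $\theta=1/(bn)$ if $K=\infty$, and $\theta=0$ otherwise. For $x\ge0$, define
$$L(x)=N(x+c)+\kappa_x,\qquad \Lambda(x)=\theta-G(x)+\int_x^\infty L(t)F(t)\,dt,$$
$$V(x)=n\theta+\int_x^\infty N(t)\kappa'_tF(t)\,dt.$$
Call two servers *near* if their launch times differ by less than $c$.

**Lemma 7.** At every fork $x$, we have $\Lambda(x)=0$ and
$$V(x)=\sum_{i:\,s_i<x+c}\big(G(s_i\vee x)-F(x)\big)-\kappa_xF(x).\tag{11}$$
For every $\delta\in\mathbb R^n$ that is constant on the initial batch,
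$$\sum_{i<j\text{ near}}G(s_j)(\delta_i-\delta_j)^2\ \le\ \sum_jV(s_j\vee t_1)\,\delta_j^2.\tag{12}$$

*Proof.* The first sum in $J_K$ equals $\int_0^\infty\Phi_K'(\tau(t))\,dt-H_K/n$ for finite $K$, and $\bar s_n$ for $K=\infty$. Also, $\sum_jI_j=\sum_j\int_{s_j-c}^\infty F(t)\,dt-1$. These expressions are symmetric in the launch times, so perturbations need not preserve their order. Differentiation gives $\partial J_K/\partial s_j=b\Lambda(s_j)$ for $s_j>0$. Hence $\Lambda$ vanishes at every fork.

For a fork $x$, sum the equations $\Lambda(s_i\vee x)=0$ over $i$ and integrate by parts:
$$\sum_iG(s_i\vee x)=n\theta+\int_x^\infty L(t)N(t)F(t)\,dt=V(x)+L(x)F(x)+\sum_{s_i>x+c}G(s_i).$$
This gives (11), since a server with $s_i=x+c$ has $G(s_i)=F(x)$.

For (12), first let $\delta$ vanish on the initial batch. For fixed $x>0$ with $|x-s_i|\ne c$,
$$\frac{\partial\Lambda(x)}{\partial s_i}=\int_{x\vee s_i}^\infty(L(t)-\kappa'_t)F(t)\,dt-G(x\vee s_i)\mathbf 1\{|x-s_i|>c\}.\tag{13}$$
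The value $\Lambda(s_j)$ depends only on differences of launch times. Its derivative along $\mathbf s+\eta\delta$ is therefore the sum over $i$ of (13) at $x=s_j$, multiplied by $\delta_i-\delta_j$. This is valid for all small $\eta>0$, because no pair with $\delta_i\ne\delta_j$ is then exactly $c$ apart.

Let $\Omega(x)=\theta+\int_x^\infty\kappa'_tF(t)\,dt$. Since $\Lambda(s_i\vee s_j)=0$ when $s_j>0$, expression (13) tends as $\eta\downarrow0$ to
$$\chi_{ij}G(s_i\vee s_j)-\Omega(s_i\vee s_j).$$
Here $\chi_{ij}=\chi_{ji}\in\{0,1\}$, and $\chi_{ij}=1$ for near pairs. The right second derivative of $J_K/b$ at $\eta=0$ is thus
$$\sum_{i<j}\big(\Omega(s_j)-\chi_{ij}G(s_j)\big)(\delta_i-\delta_j)^2.$$
It is nonnegative by minimality. It is also unchanged by adding a constant to $\delta$, so it is nonnegative for every $\delta$ allowed in the lemma.

Put $h(t)=\sum_{s_i\le t}\delta_i$, and note that $V(x)=\sum_i\Omega(s_i\vee x)$. The left side of (12) is at most
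$$\sum_{i<j}\Omega(s_j)(\delta_i-\delta_j)^2=\sum_jV(s_j)\delta_j^2-\theta\Big(\sum_j\delta_j\Big)^2-\int_0^\infty\kappa'_tF(t)h(t)^2dt.$$
If the initial batch has size $n_0$, the part of the last integral over $[0,t_1)$ equals $n_0\delta_1^2(V(0)-V(t_1))$. Keeping this part and dropping the other subtracted terms proves (12). ∎

## Appendix B: Proof of Proposition 1

A schedule without forks is staged, so assume that the minimizer has a fork. Put $\varepsilon=N^{-2}$. By Lemma 6, $0\le\kappa'_x\le\varepsilon$ for $x\le s_n$. The right derivative of $\Lambda$ is
$$g(x)=F(x)\big[\rho(x)-\kappa_x-N(x+c)\big],\qquad \rho(x)=N(x-c)e^{\tau(x)-\tau(x-c)}.$$
The function $\rho$ is nondecreasing. We use two further facts.

- **(F1)** On $[0,c)$, we have $\rho=0$ and $g<0$.
- **(F2)** If $c\le x<s_n$ and a launch lies in $(x-c,x]$, the right derivative of $\rho(x)-\kappa_x$ is at least $\rho(x)-\varepsilon N(x)>0$.

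Fact (F2) holds because $N(x)-N(x-c)\ge1$ and $\rho(x)\ge1$.

Fix a fork $t$ with no launch in $(t,t+c)$, and let $q=N(t)$. We show that $t$ ends a stage that begins at least $c$ after all earlier launches.

**Step 1: $t\ge c$.** Otherwise $t=t_1$ by (F1). The first $q$ servers are then pairwise near, and $G=1$ at their launch times.

Take $\delta=1$ on the $n_0$ initial servers, $\delta=-n_0$ on one server at $t$, and $\delta=0$ elsewhere. Then (12) gives $qn_0(n_0+1)\le n_0(n_0+1)V(t)$. But (11) gives $V(t)<q$.

**Step 2: at most one server starts in $(t-c,t)$.** If none does, the batch at $t$ is the required stage. Otherwise let $\sigma$ be the earliest launch in this interval. It is positive by Step 1.

On $[\sigma,t)$ we have $N(x+c)=q$. By (F1) and (F2), $g$ vanishes there at most once and can change sign only from negative to positive. Since $\Lambda(\sigma)=\Lambda(t)=0$, it follows that $g(\sigma)<0$ and that $\Lambda<0$ on $(\sigma,t)$. In particular, $(\sigma,t)$ contains no launch.

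Write $G_x=G(x)$ and $F_x=F(x)$, and set
$$v=N(\sigma-c),\quad p=N(\sigma),\quad k=q-p,\quad M=p-v-1,\quad d=t-\sigma,$$
$$\gamma=-g(\sigma)=(q+\kappa_\sigma)F_\sigma-vG_\sigma>0,\qquad B=MG_\sigma+kG_t.$$
A server at $\sigma$ is near exactly $M$ other servers in $(\sigma-c,\sigma]$ and the $k$ servers at $t$. By (11),
$$V(\sigma)=B+G_\sigma-\gamma.\tag{14}$$
If two servers started at $\sigma$, give them $\delta=1$ and $\delta=-1$, with zero elsewhere. Then (12) would give $B+G_\sigma\le V(\sigma)$, contradicting (14).

It remains to prove $M=0$. Suppose instead that $M\ge1$, so that $N\ge3$. Let $\Delta=G_\sigma-G_t$.

**Step 3: an upper bound on $\Delta$.** The equations $\Lambda(\sigma)=\Lambda(t)=0$ give
$$\Delta=\int_\sigma^t(q+\kappa_x)F_x\,dx.\tag{15}$$
Let $f(a)=a/(1-e^{-ad})$, with $f(0)=1/d$. On $[\sigma,t]$ we have $q+\kappa_x\le(q+\kappa_\sigma)e^{\varepsilon(x-\sigma)}$ and $F_x=F_\sigma e^{-p(x-\sigma)}$. So (15) yields
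$$(q+\kappa_\sigma)F_\sigma\ge\Delta f(p-\varepsilon).$$
Also $G_t\le G_\sigma e^{-vd}$, which gives $vG_\sigma\le\Delta f(v)$.

The function $f(a)-a/2=(a/2)\coth(ad/2)$ is increasing on $[0,\infty)$, and $p-v\ge2$. Thus $\gamma\ge(1-\varepsilon/2)\Delta$, and hence
$$\Delta\le(1+\varepsilon)\gamma.\tag{16}$$

Put $\nu=M+k$. Apply (12) with $\delta=-\nu$ on the server at $\sigma$, $\delta=1$ on the $\nu$ servers near it, and zero elsewhere. We have $V(t)\le V(\sigma)$. For $0\le x\le\sigma$ with $x>\sigma-c$, we have $V(x)\le V(\sigma)+\varepsilon F_x\le V(\sigma)+\varepsilon G_\sigma$. Therefore
$$(\nu+1)^2B\le\nu(\nu+1)V(\sigma)+M\varepsilon G_\sigma\mathbf 1\{\sigma>t_1\}.$$
Substituting (14) and $B=\nu G_\sigma-k\Delta$ gives
$$(\nu+1)(\nu\gamma-k\Delta)\le M\varepsilon G_\sigma\mathbf 1\{\sigma>t_1\}.$$
By (16) and $k\varepsilon\le1/3$, the left side is at least $3(M-\frac13)\gamma\ge2M\gamma>0$. Using (16) once more, we conclude that
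$$\sigma>t_1,\qquad \gamma\le\varepsilon G_\sigma/2,\qquad \Delta\le\varepsilon G_\sigma.\tag{17}$$

**Step 4: a contradictory lower bound.** Let $r$ be the last launch before $\sigma$. It is a fork by (17), and $\sigma-c<r\le t-c$. On $[r,\sigma)$ we have $N(x)=u$, where $u=p-1$. Moreover, $N(x+c)$ equals $p$ on $[r,t-c)$ and $q$ on $[t-c,\sigma)$.

Facts (F1) and (F2), together with $g(\sigma)<0$, show that $\rho(x)-\kappa_x<q$ on $[r,\sigma]$. Hence $g\le kF$ on $[r,t-c)$ and $g<0$ on $[t-c,\sigma)$.

Since $\int_r^\sigma g=0$, the function $g$ is positive somewhere in $[r,t-c)$. At that point $\rho>p$, so $\rho>p$ throughout $[t-c,\sigma]$. By (F2), $\rho(x)-\kappa_x$ grows there at rate at least $p-\varepsilon u\ge u$. Thus $-g(x)\ge u(\sigma-x)F_x$ on that interval.

Put $\xi=u(\sigma-t+c)$. Since $F_r\le G_\sigma$ and $F_{t-c}=G_t$,
$$\frac{k\Delta}u\ge k\int_r^{t-c}F_x\,dx\ge\int_{t-c}^\sigma u(\sigma-x)F_x\,dx=\frac{G_t}u(\xi-1+e^{-\xi}).$$
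Now $\xi-1+e^{-\xi}\ge(1-e^{-\xi})^2/2$ and $F_\sigma=G_te^{-\xi}$. Therefore
$$k\Delta\ge\frac{(G_t-F_\sigma)^2}{2G_\sigma}.$$
By the definition of $\gamma$, the bounds (17), and $q-v\ge k+2$,
$$q(G_t-F_\sigma)\ge(q-v)G_\sigma-q\Delta-\gamma\ge\big(k+2-(q+1)\varepsilon\big)G_\sigma\ge(k+1)G_\sigma.$$
It follows that $\Delta\ge(k+1)^2G_\sigma/(2kq^2)\ge2\varepsilon G_\sigma$, contradicting (17). Hence $M=0$.

**Step 5: induction.** We have shown that $t$ ends a stage with lead less than $c$, beginning at least $c$ after all earlier launches. The preceding launch, if positive, again has no launch less than $c$ after it. Starting from the last fork and repeating the argument shows that the schedule is staged. ∎

## Appendix C: Stage Parameters and Proof of Corollary 1

Let $\mathbf s$ minimize $J_\infty$ among $n$-server schedules. By Proposition 1 and Lemma 3, each stage minimizes its own cost
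$$Q_{u,q}(y,d)=\Big(\frac1u-\frac1q\Big)y+\frac{kd}q+be^{-y}C_{u,q}(d).$$
Its level is positive, so the derivative in $y$ vanishes. This gives the level formula of Theorem 1.

Let the stage begin at time $\sigma$, so that $G(\sigma)=e^{uc}F(\sigma)$.

If $d>0$, then (15) with $\kappa=0$ reads
$$e^{uc}(1-e^{-ud})=\frac qp(1-e^{-pd}),$$
which is (10). The ratio $(1-e^{-pd})/(1-e^{-ud})$ decreases strictly from $p/u$, since its logarithmic derivative is $p/(e^{pd}-1)-u/(e^{ud}-1)<0$. The root is therefore unique, and its existence forces $q>ue^{uc}$. A positive lead also requires $q>u+1$.

If $d=0$ and $q>u+1$, apply (12) with $\delta=1$ and $\delta=-1$ on two servers of the stage. With (11), this gives $(q-u)G(\sigma)\le q(G(\sigma)-F(\sigma))$, that is, $q\le ue^{uc}$. This completes the lead formula.

The lead formula also proves necessity in Corollary 1. For sufficiency, the case $n=n_0+1$ is immediate. If $n\le n_0e^{n_0c}$, then $t_1\ge c$ gives $\rho(x)>n_0e^{n_0c}\ge n$ for every $x>t_1$. Thus $\Lambda$ increases strictly after $t_1$, and there is no second fork. ∎
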